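# Short Proofs for the LiGME Regularizer of Designated Isolated Minimizers and Its Algorithm

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Shoji, Yata, Kume and Yamada introduced a Linearly involved Generalized Moreau Enhanced (LiGME) regularizer for discrete-valued signal estimation and proved two theorems about it. Under one tuning, its isolated local minimizers are exactly the discrete-valued vectors. Under an overall convexity condition, a proximal splitting algorithm converges to a global minimizer of the regularized least squares cost. We give short, self-contained proofs of both theorems. The first follows by restricting the regularizer to line segments, and needs a weaker hypothesis than before. The second follows from a two-sided quadratic bound, a completion of squares, and the sum of three proximal inequalities. Neither conjugate functions nor maximally monotone operators are needed.

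**key words:** LiGME regularizer, isolated local minimizer, discrete-valued signal estimation, overall convexity, proximal splitting

## 1. Introduction

This paper concerns the following model, which Shoji et al. [1] use to estimate a vector with entries in a finite alphabet $\mathfrak A=\{a^{\langle1\rangle},\dots,a^{\langle L\rangle}\}\subset\mathbb R$ from a noisy linear observation.

**Problem 1** (A regularized least squares model for discrete-valued signals). Let $\mathbf y\in\mathbb R^M$, $\mathbf A\in\mathbb R^{M\times N}$ and $\mu>0$, and let $\mathcal C\subset\mathbb R^N$ be nonempty, closed and convex. Minimize $\frac12\|\mathbf y-\mathbf A\mathbf x\|^2+\mu\Theta(\mathbf x)$ over $\mathbf x\in\mathcal C$, where

$$\Theta(\mathbf x):=\sum_{l=1}^L\bigl(\|\cdot\|_{\boldsymbol\omega^{\langle l\rangle};1}\bigr)_{\mathbf B^{\langle l\rangle}}\bigl(\mathbf x-a^{\langle l\rangle}\mathbf 1\bigr).\tag{1}$$

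Here $\|\mathbf u\|_{\boldsymbol\omega^{\langle l\rangle};1}:=\sum_n\omega_n^{\langle l\rangle}|u_n|$ has positive weights, each matrix $\mathbf B^{\langle l\rangle}$ has $N$ columns, and the generalized Moreau enhancement (GME) of a coercive convex function $\Psi$ is

$$\Psi_B:=\Psi-E,\qquad E(z):=\min_v\Bigl[\Psi(v)+\tfrac12\|B(z-v)\|^2\Bigr].\tag{2}$$

For zero matrices $\mathbf B^{\langle l\rangle}$, (1) is the convex sum-of-absolute-values regularizer $\Theta_{\rm SOAV}(\mathbf x):=\sum_l\|\mathbf x-a^{\langle l\rangle}\mathbf 1\|_{\boldsymbol\omega^{\langle l\rangle};1}$ [2]. A nonconvex regularizer that keeps the whole cost convex was used for binary images in [3]. The construction (2) comes from [6] and extends the minimax concave penalty [4] and its generalization [5].

Theorem 1 of [1] locates the isolated local minimizers of $\Theta$. Its proof, the only one we know, passes through a lemma on minimizers of separable sums and a case analysis on disjoint intervals. Theorem 2 of [1] is a convergence theorem, deduced from a general result [1, Prop. 1] whose proof follows [6]. That proof differentiates the conjugate of $\Psi+\frac12\|B\cdot\|^2$ under a relative interior qualification. It then writes the iteration as a forward step followed by the resolvent of a maximally monotone operator in a new metric. Finally, it imports estimates from [6] and applies the composition theorem for averaged operators and the Krasnosel'skiĭ–Mann theorem. The extensions [8], [9] start from the same conjugate function and also rely on the theory of averaged operators.

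We prove all three statements with less machinery.

1. **Isolated minimizers.** $\Theta$ is locally concave in any coordinate lying outside $\mathfrak A$, and it increases strictly along short rays leaving $\mathfrak A^N$. This replaces the lemma on separable sums and the case analysis.
2. **Fixed points.** Expanding one square shows that the cost is a differentiable convex function plus the unenhanced regularizer. The textbook optimality condition then replaces the conjugate calculus.
3. **Convergence.** Adding the firm nonexpansiveness inequalities of the three updates gives the descent inequality directly. The iteration is never factored and the metric is never inverted.

The only quoted results, beyond elementary properties of convex functions, are the two textbook facts in Appendix A.

Several ingredients are due to others. The metric $\mathfrak P$ and the step-size rule below are those of [6], where our inequality (A·2) appears in the equivalent form of averagedness of the forward step. Such block metrics come from primal-dual methods [11]–[13], and direct addition of proximal inequalities is familiar there, e.g., from [14]. Differentiability of envelopes such as $E$ is known (see, e.g., [10]). Our way of passing from a seminorm to a norm in (A·5) follows [15].

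**Notation.** All spaces are finite dimensional real Hilbert spaces. We write $\mathcal L^*$ for the adjoint of a linear operator $\mathcal L$, and $\|\mathcal L\|_{\rm op}$ for its operator norm. For $\mathcal M\succeq O$, the seminorm $\|u\|_{\mathcal M}$ is $\langle u,\mathcal Mu\rangle^{1/2}$. The all-one vector is $\mathbf 1$ and the $n$th unit vector is $\mathbf e_n$. The symbols $\partial$, $\operatorname{Prox}$ and $\operatorname{Fix}$ denote the subdifferential, the proximity operator and the fixed point set. The indicator function of $C$ is $\iota_C$, and $P_C=\operatorname{Prox}_{\iota_C}$.

## 2. Preliminary

### 2.1 Isolated minimizers and averaged operators

**Definition 1.**

(a) A point is a *local minimizer* of a function if it minimizes the function over some open neighborhood. It is an *isolated local minimizer* if, in addition, some neighborhood contains no other local minimizer.

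(b) For $\alpha\in(0,1)$, an operator $T$ is *$\alpha$-averaged* in a seminorm if $T=(1-\alpha)\mathrm{Id}+\alpha R$, where $R$ is nonexpansive in that seminorm.

### 2.2 The cLiGME model

**Problem 2** (Constrained LiGME model [7], [1]). Let $A:\mathcal X\to\mathcal Y$, $\mathfrak L:\mathcal X\to\mathcal Z$ and $B:\mathcal Z\to\widetilde{\mathcal Z}$ be linear, and let $y\in\mathcal Y$ and $\mu>0$. Let $\Psi:\mathcal Z\to\mathbb R$ be convex and coercive, and let $C\subset\mathcal X$ be nonempty, closed and convex. Assume the overall convexity condition

$$Q:=A^*A-\mu\mathfrak L^*B^*B\mathfrak L\succeq O.\tag{3}$$

Find a point of $\mathcal S_C:=\operatorname{argmin}_{x\in C}J(x)$, where $J(x):=\frac12\|y-Ax\|^2+\mu\Psi_B(\mathfrak Lx)$.

We attach the concave part of the regularizer to the data term:

$$J=f+\mu\Psi\circ\mathfrak L,\qquad f:=\tfrac12\|y-A\cdot\|^2-\mu E\circ\mathfrak L.\tag{4}$$

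Let $V(x)$ be the set of points $v$ attaining the minimum (2) at $z=\mathfrak Lx$. It is nonempty because $\Psi$ is continuous and coercive. By Fact 2 in Appendix A,

$$v\in V(x)\iff B^*B(\mathfrak Lx-v)\in\partial\Psi(v).\tag{5}$$

**Lemma 1** (Smooth part of the cost). *The function $f$ is convex and differentiable. For every $v\in V(x)$,*

$$\nabla f(x)=g(x,v):=A^*(Ax-y)-\mu\mathfrak L^*B^*B(\mathfrak Lx-v).$$

*Proof.* See Appendix B. ∎

For $\sigma,\tau>0$, define $T:(x,v,w)\mapsto(\xi,\zeta,\eta)$ on $\mathcal H:=\mathcal X\times\mathcal Z\times\mathcal Z$ by

$$\begin{aligned}
\xi&=P_C\bigl[x-\tfrac1\sigma\bigl(g(x,v)+\mu\mathfrak L^*w\bigr)\bigr],\\
\zeta&=\operatorname{Prox}_{\frac\mu\tau\Psi}\bigl[v+\tfrac\mu\tau B^*B\bigl(\mathfrak L(2\xi-x)-v\bigr)\bigr],\\
\eta&=(\mathrm{Id}-\operatorname{Prox}_\Psi)\bigl[w+\mathfrak L(2\xi-x)\bigr].
\end{aligned}\tag{6}$$

This is the operator $T_{\rm cLiGME}$ of [1], where $\mathrm{Id}-\operatorname{Prox}_\Psi$ is written in its equivalent form $\operatorname{Prox}_{\Psi^*}$.

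**Proposition 1** (Convergence of the cLiGME algorithm). *In Problem 2, the following hold.*

*(a) $x\in\mathcal S_C$ if and only if $(x,v,w)\in\operatorname{Fix}(T)$ for some $v,w\in\mathcal Z$.*

*(b) Suppose that $\kappa>1$ and*

$$\sigma\mathrm{Id}-\tfrac\kappa2A^*A-\mu\mathfrak L^*\mathfrak L\succeq O,\qquad \tau\ge\bigl(\tfrac\kappa2+\tfrac2\kappa\bigr)\mu\|B\|_{\rm op}^2.\tag{7}$$

*Then*

$$\mathfrak P:=\begin{pmatrix}\sigma\mathrm{Id}&-\mu\mathfrak L^*B^*B&-\mu\mathfrak L^*\\-\mu B^*B\mathfrak L&\tau\mathrm{Id}&O\\-\mu\mathfrak L&O&\mu\mathrm{Id}\end{pmatrix}\succeq O,$$

*and $T$ is $\frac{\kappa}{2\kappa-1}$-averaged in $\|\cdot\|_{\mathfrak P}$. Moreover, $\mathfrak P\succ O$ if and only if $\sigma>\mu\|\mathfrak L\|_{\rm op}^2$.*

*(c) Suppose also that $\mathcal S_C\ne\emptyset$. Then, from any $u_0\in\mathcal H$, the sequence $u_{k+1}=Tu_k$ converges to a fixed point of $T$, whose first component lies in $\mathcal S_C$.*

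*Proof.* See Appendix C. ∎

**Remark 1** (Relation to [1, Prop. 1]). Proposition 1 contains every assertion of [1, Prop. 1], with one necessary correction. There, $\mathfrak P\succ O$ is claimed under (7) alone. However, (7) permits $\sigma=\mu\|\mathfrak L\|_{\rm op}^2$, and then $\mathfrak P$ is singular (see Example 2). The strict inequality used in [7, Thm. 1] excludes this case. Part (c) shows that the convergence claimed in [1] holds even there.

## 3. LiGME regularizer with designated isolated local minimizers

### 3.1 The regularizer

Let $\omega_{\max}:=\max_{l,n}\omega_n^{\langle l\rangle}$, and let $d_{\min}$ be the least distance between two distinct letters of $\mathfrak A$ (with $d_{\min}=\infty$ if $L=1$).

**Theorem 1** (Location of the isolated local minimizers).

*(a) If $\mathbf B^{\langle l\rangle}=b\mathbf I_N$ for all $l$, with $b>0$, then*

$$\Theta(\mathbf x)=\sum_{n=1}^N\sum_{l=1}^L\omega_n^{\langle l\rangle}\,\mathrm{MC}_{b^2/\omega_n^{\langle l\rangle}}\bigl(x_n-a^{\langle l\rangle}\bigr),\tag{8}$$

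*where $\mathrm{MC}_\gamma:=(|\cdot|)_{\sqrt\gamma}$ is the minimax concave penalty*

$$\mathrm{MC}_\gamma(t)=\begin{cases}|t|-\frac\gamma2t^2,&|t|\le1/\gamma,\\ \frac1{2\gamma},&|t|>1/\gamma.\end{cases}\tag{9}$$

*(b) If moreover $b>\sqrt{\omega_{\max}/d_{\min}}$, then the set of isolated local minimizers of $\Theta$ equals $\mathfrak A^N$.*

*(c) For arbitrary matrices $\mathbf B^{\langle l\rangle}$, every isolated local minimizer of $\Theta$ belongs to $\mathfrak A^N$.*

*Proof.* See Appendix D. ∎

Parts (a) and (b) contain [1, Thm. 1], which assumes $b>\sqrt{2\omega_{\max}/d_{\min}}$ and $\sum_l\omega_n^{\langle l\rangle}=1$.

### 3.2 The algorithm for discrete-valued signal estimation

Put $\mathbf G^{\langle l\rangle}:={\mathbf B^{\langle l\rangle}}^\top\mathbf B^{\langle l\rangle}$, and let

$$S_\gamma^{\langle l\rangle}(\mathbf u):=a^{\langle l\rangle}\mathbf 1+\operatorname{Prox}_{\gamma\|\cdot\|_{\boldsymbol\omega^{\langle l\rangle};1}}\bigl(\mathbf u-a^{\langle l\rangle}\mathbf 1\bigr)$$

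be soft thresholding toward the $l$th letter.

**Algorithm 1** ([1, Alg. 1]). Take $\sigma,\tau>0$ and $\kappa>1$ with

$$(\sigma-\mu L)\mathbf I_N-\tfrac\kappa2\mathbf A^\top\mathbf A\succeq\mathbf O,\qquad\tau\ge\bigl(\tfrac\kappa2+\tfrac2\kappa\bigr)\mu\max_l\|\mathbf B^{\langle l\rangle}\|_{\rm op}^2.\tag{10}$$

From arbitrary $\mathbf x_0,\mathbf v_0^{\langle l\rangle},\mathbf w_0^{\langle l\rangle}\in\mathbb R^N$, compute for $k=0,1,\dots$ and $l=1,\dots,L$

$$\begin{aligned}
\mathbf x_{k+1}&=P_{\mathcal C}\Bigl[\mathbf x_k-\tfrac1\sigma\mathbf A^\top(\mathbf A\mathbf x_k-\mathbf y)+\tfrac\mu\sigma\sum_{m=1}^L\bigl(\mathbf G^{\langle m\rangle}(\mathbf x_k-\mathbf v_k^{\langle m\rangle})-\mathbf w_k^{\langle m\rangle}\bigr)\Bigr],\\
\mathbf v_{k+1}^{\langle l\rangle}&=S_{\mu/\tau}^{\langle l\rangle}\bigl[\mathbf v_k^{\langle l\rangle}+\tfrac\mu\tau\mathbf G^{\langle l\rangle}(2\mathbf x_{k+1}-\mathbf x_k-\mathbf v_k^{\langle l\rangle})\bigr],\\
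\mathbf w_{k+1}^{\langle l\rangle}&=\bigl(\mathrm{Id}-S_1^{\langle l\rangle}\bigr)\bigl[\mathbf w_k^{\langle l\rangle}+2\mathbf x_{k+1}-\mathbf x_k\bigr].
\end{aligned}$$

**Theorem 2** (Convergence of Algorithm 1). *Suppose that*

$$\mathbf A^\top\mathbf A-\mu\sum_{l=1}^L\mathbf G^{\langle l\rangle}\succeq\mathbf O.\tag{11}$$

*Then Problem 1 has a global minimizer, and $(\mathbf x_k)$ converges to one.*

*Proof.* See Appendix E. ∎

This is [1, Thm. 2]. Since $\mathcal C$ may be unbounded, the existence of a minimizer needs an argument. It follows from [9, Thm. 1], which is proved with recession functions. Appendix E obtains it from two elementary bounds.

## 4. Examples

**Example 1** (The constant in Theorem 1(b) cannot be lowered). Fix $\theta\in(0,1)$, and take $\varepsilon>0$ so small that $\varepsilon<(1-\theta)(1-\varepsilon)$. Let $N=1$, and give the letters $0$ and $1$ the weights $\varepsilon$ and $1-\varepsilon$. Set $b^2=\theta\omega_{\max}/d_{\min}=\theta(1-\varepsilon)$. By (8), the right derivative of $\Theta$ at $0$ is $\varepsilon-(1-\theta)(1-\varepsilon)<0$. Hence the letter $0$ is not a local minimizer.

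**Example 2** (A singular metric). Let $\mathcal X=C=\mathbb R^2$, $A=(1\ \ 0)$, $\mathfrak L=(0\ \ 1)$, $B=0$, $\Psi=|\cdot|$ and $y=0$. Take $\mu=\sigma=\tau=1$ and $\kappa=2$. Then (3) and (7) hold and $\mathcal S_C=\{0\}$, but $\mathfrak P$ annihilates $(x,v,w)=((0,1)^\top,0,1)$.

## 5. Conclusion

Both theorems of [1] follow from short direct arguments. The same arguments lower the threshold on $b$ by a factor of $\sqrt2$, to the best possible constant. They also exclude isolated local minimizers outside $\mathfrak A^N$ for all GME matrices, and cover the step sizes at which the metric is singular.

## Appendix A: Known facts

**Fact 1** (Proximity operator [16, Props. 16.44 and 12.28]). *Let $\varphi$ be proper, lower semicontinuous and convex.*

*(a) $p=\operatorname{Prox}_\varphi(z)$ if and only if $z-p\in\partial\varphi(p)$.*

*(b) Both $\Pi=\operatorname{Prox}_\varphi$ and $\Pi=\mathrm{Id}-\operatorname{Prox}_\varphi$ satisfy $\|\Pi z-\Pi z'\|^2\le\langle z-z',\Pi z-\Pi z'\rangle$ for all $z,z'$. In particular, both are nonexpansive.*

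**Fact 2** (Optimality condition [16, Thms. 16.3 and 16.47, Prop. 17.31]). *Let $F$ and $\varphi$ be real-valued convex functions with $F$ differentiable. Let $\mathcal L$ be linear, and let $C$ be nonempty, closed and convex. Then $x$ minimizes $F+\varphi\circ\mathcal L$ over $C$ if and only if $-\nabla F(x)-\mathcal L^*w\in\partial\iota_C(x)$ for some $w\in\partial\varphi(\mathcal Lx)$.*

## Appendix B: Proof of Lemma 1

Fix $x,h\in\mathcal X$ and $v\in V(x)$. Put $z:=\mathfrak Lx$ and $s:=B^*B(z-v)$, so that $s\in\partial\Psi(v)$ by (5). For every $v'\in\mathcal Z$, expanding the square gives

$$\begin{aligned}\Psi(v')+\tfrac12\|B(z+\mathfrak Lh-v')\|^2={}&E(z)+\langle s,\mathfrak Lh\rangle\\&+\bigl[\Psi(v')-\Psi(v)-\langle s,v'-v\rangle\bigr]+\tfrac12\|B(\mathfrak Lh+v-v')\|^2.\end{aligned}$$

Both terms on the second line are nonnegative. At $v'=v$ their sum is $\frac12\|B\mathfrak Lh\|^2$, which is at most $\frac1{2\mu}\|Ah\|^2$ by (3). Minimizing over $v'$ therefore gives $E(z+\mathfrak Lh)=E(z)+\langle s,\mathfrak Lh\rangle+\rho$ with $0\le\mu\rho\le\frac12\|Ah\|^2$. Hence

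$$f(x+h)-f(x)-\langle g(x,v),h\rangle=\tfrac12\|Ah\|^2-\mu\rho\in\bigl[0,\tfrac12\|Ah\|^2\bigr].$$

Thus $f$ is differentiable at $x$ with gradient $g(x,v)$. It lies above each of its tangent planes, so it is convex. ∎

## Appendix C: Proof of Proposition 1

**(a)** Set $(\xi,\zeta,\eta)=(x,v,w)$ in (6). The last line becomes $\mathfrak Lx=\operatorname{Prox}_\Psi(w+\mathfrak Lx)$. By Fact 1(a) and (5), and because $\partial\iota_C(x)$ is invariant under positive scaling, $(x,v,w)$ is a fixed point if and only if

$$-g(x,v)-\mu\mathfrak L^*w\in\partial\iota_C(x),\qquad v\in V(x),\qquad w\in\partial\Psi(\mathfrak Lx).$$

The middle condition can always be met, and it gives $g(x,v)=\nabla f(x)$ by Lemma 1. By Fact 2 applied to (4), the other two can then be met exactly when $x\in\mathcal S_C$.

**(b)** Let $\mathfrak M:=\operatorname{diag}(Q,\mu B^*B,O)\succeq O$. For $u=(x,v,w)$, completing squares gives

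$$\begin{aligned}\bigl\langle u,(\mathfrak P-\tfrac\kappa2\mathfrak M)u\bigr\rangle={}&\bigl[\sigma\|x\|^2-\tfrac\kappa2\|Ax\|^2-\mu\|\mathfrak Lx\|^2\bigr]+\bigl[\tau\|v\|^2-(\tfrac\kappa2+\tfrac2\kappa)\mu\|Bv\|^2\bigr]\\&+\mu\|w-\mathfrak Lx\|^2+\tfrac{\kappa\mu}2\bigl\|B\mathfrak Lx-\tfrac2\kappa Bv\bigr\|^2.\end{aligned}\tag{A·1}$$

The two brackets are nonnegative by (7), so

$$\mathfrak P\succeq\tfrac\kappa2\mathfrak M\succeq O.\tag{A·2}$$

For $u,u'\in\mathcal H$, write

$$d:=u-u',\qquad e=(e_1,e_2,e_3):=Tu-Tu',\qquad (p_1,p_2,p_3):=(\mathfrak P-\mathfrak M)d.$$

The three bracketed arguments in (6), evaluated at $u$ and at $u'$, differ by

$$\frac{p_1}\sigma,\qquad\frac{p_2+2\mu B^*B\mathfrak Le_1}\tau,\qquad\frac{p_3+2\mu\mathfrak Le_1}\mu.\tag{A·3}$$

Fact 1(b) therefore yields

$$\begin{aligned}\sigma\|e_1\|^2&\le\langle p_1,e_1\rangle,\\ \tau\|e_2\|^2-2\mu\langle B^*B\mathfrak Le_1,e_2\rangle&\le\langle p_2,e_2\rangle,\\ \mu\|e_3\|^2-2\mu\langle\mathfrak Le_1,e_3\rangle&\le\langle p_3,e_3\rangle.\end{aligned}$$

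The sum of these inequalities is $\|e\|_{\mathfrak P}^2\le\langle\mathfrak Pd,e\rangle-\langle\mathfrak Md,e\rangle$. By polarization and (A·2),

$$\begin{aligned}2\langle\mathfrak Pd,e\rangle&=\|d\|_{\mathfrak P}^2+\|e\|_{\mathfrak P}^2-\|d-e\|_{\mathfrak P}^2,\\-2\langle\mathfrak Md,e\rangle&=\tfrac12\|d-e\|_{\mathfrak M}^2-\tfrac12\|d+e\|_{\mathfrak M}^2\le\tfrac1\kappa\|d-e\|_{\mathfrak P}^2.\end{aligned}$$

Consequently,

$$\|e\|_{\mathfrak P}^2+\tfrac{\kappa-1}\kappa\|d-e\|_{\mathfrak P}^2\le\|d\|_{\mathfrak P}^2.\tag{A·4}$$

This is the claimed averagedness. Indeed, with $\alpha:=\frac\kappa{2\kappa-1}$ and $R:=\mathrm{Id}+(T-\mathrm{Id})/\alpha$, the right side of (A·4) minus its left side equals $\alpha\bigl(\|d\|_{\mathfrak P}^2-\|Ru-Ru'\|_{\mathfrak P}^2\bigr)$.

Finally, suppose that $\|u\|_{\mathfrak P}=0$. By (A·2), $\|u\|_{\mathfrak M}=0$, so $Bv=0$ and all four terms of (A·1) vanish. The second and third terms give $u=(x,0,\mathfrak Lx)$. For every $x$,

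$$\|(x,0,\mathfrak Lx)\|_{\mathfrak P}^2=\sigma\|x\|^2-\mu\|\mathfrak Lx\|^2.$$

Hence $\mathfrak P\succ O$ exactly when $\sigma>\mu\|\mathfrak L\|_{\rm op}^2$.

**(c)** By (A·3) and the nonexpansiveness in Fact 1(b), $\|e\|$ is at most a constant times $\|(\mathfrak P-\mathfrak M)d\|$. Every $\mathcal M\succeq O$ satisfies $\|\mathcal Md\|\le\|\mathcal M\|_{\rm op}^{1/2}\|d\|_{\mathcal M}$. Applying this to $\mathfrak P$ and $\mathfrak M$ and using (A·2), we obtain a constant $c$ such that

$$\|Tu-Tu'\|\le c\,\|u-u'\|_{\mathfrak P}\qquad(u,u'\in\mathcal H).\tag{A·5}$$

By (a), $T$ has a fixed point. For any fixed point $\bar u$, (A·4) reads

$$\|u_{k+1}-\bar u\|_{\mathfrak P}^2+\tfrac{\kappa-1}\kappa\|u_k-u_{k+1}\|_{\mathfrak P}^2\le\|u_k-\bar u\|_{\mathfrak P}^2.$$

So $\|u_k-\bar u\|_{\mathfrak P}$ is nonincreasing and $\|u_k-u_{k+1}\|_{\mathfrak P}\to0$. By (A·5), $T$ is continuous, $(u_k)$ is bounded, and $u_{k+1}-Tu_{k+1}\to0$. Hence $(u_k)$ has a cluster point $u_\infty\in\operatorname{Fix}(T)$.

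Now take $\bar u=u_\infty$. The nonincreasing sequence $\|u_k-u_\infty\|_{\mathfrak P}$ has a subsequence tending to $0$, so it tends to $0$. Then (A·5) gives $u_{k+1}\to u_\infty$, and the first component of $u_\infty$ lies in $\mathcal S_C$ by (a). ∎

## Appendix D: Proof of Theorem 1

**(a)** This is the standard computation behind [5, Prop. 12]. For $\mathbf B^{\langle l\rangle}=b\mathbf I_N$, the minimization in (2) splits over the coordinates. Factoring each weight out of its coordinate gives (8).

The function $v\mapsto|v|+\frac\gamma2(t-v)^2$ is minimized at $v=0$ if $|t|\le1/\gamma$ and at $v=t-\operatorname{sgn}(t)/\gamma$ otherwise, because $\gamma(t-v)\in\partial|\cdot|(v)$ in both cases. The minimum values are $\frac\gamma2t^2$ and $|t|-\frac1{2\gamma}$. Subtracting them from $|t|$ gives (9).

**(c)** Each envelope $E$ in (2) is convex, being a partial minimum of a jointly convex function. Thus $\Theta-\Theta_{\rm SOAV}$ is concave.

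Let $\mathbf x$ minimize $\Theta$ over an open neighborhood $U$, and suppose that $x_n\notin\mathfrak A$ for some $n$. Then $t\mapsto\Theta_{\rm SOAV}(\mathbf x+t\mathbf e_n)$ is affine near $0$. So for all small $t>0$ we have $\mathbf x\pm t\mathbf e_n\in U$ and

$$\Theta(\mathbf x+t\mathbf e_n)+\Theta(\mathbf x-t\mathbf e_n)\le2\Theta(\mathbf x).$$

Neither term on the left is below $\Theta(\mathbf x)$, so both equal $\Theta(\mathbf x)$. The points $\mathbf x\pm t\mathbf e_n$ therefore also minimize $\Theta$ over $U$, and $\mathbf x$ is not isolated.

**(b)** By (c), it remains to show that each $\mathbf x=(a^{\langle l_1\rangle},\dots,a^{\langle l_N\rangle})^\top\in\mathfrak A^N$ is an isolated local minimizer. The $(l,n)$ term of (8) is constant beyond distance $\omega_n^{\langle l\rangle}/b^2<d_{\min}$ from $a^{\langle l\rangle}$. Hence all terms with $l\ne l_n$ are constant near $\mathbf x$. For $\mathbf h$ in a sufficiently small open ball around $\mathbf 0$, we thus have $|h_n|<\omega_n^{\langle l_n\rangle}/b^2$ for all $n$, and

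$$\Theta(\mathbf x+\mathbf h)=\Theta(\mathbf x)+\sum_{n=1}^N\Bigl(\omega_n^{\langle l_n\rangle}|h_n|-\tfrac{b^2}2h_n^2\Bigr).$$

In this range each summand increases strictly with $|h_n|$. So, for $\mathbf h\ne\mathbf 0$ in the ball, $t\mapsto\Theta(\mathbf x+t\mathbf h)$ increases strictly on $[0,1]$. Comparing $t=0$ with $t=1$ shows that $\mathbf x$ is a local minimizer. Letting $t\uparrow1$ shows that $\mathbf x+\mathbf h$ is not one. ∎

## Appendix E: Proof of Theorem 2

We use the product space formulation of [6] and [1]. On $\mathcal Z:=(\mathbb R^N)^L$, set

$$\mathfrak L\mathbf x:=(\mathbf x,\dots,\mathbf x),\qquad B:=\operatorname{diag}\bigl(\mathbf B^{\langle1\rangle},\dots,\mathbf B^{\langle L\rangle}\bigr),\qquad\Psi\bigl((\mathbf u^{\langle l\rangle})_l\bigr):=\sum_l\|\mathbf u^{\langle l\rangle}-a^{\langle l\rangle}\mathbf 1\|_{\boldsymbol\omega^{\langle l\rangle};1}.$$

The function $\Psi$ is real-valued, convex and coercive. The minimization in (2) splits over $l$, and translating its $l$th variable by $a^{\langle l\rangle}\mathbf 1$ gives $\Psi_B\circ\mathfrak L=\Theta$. In the same way, $\operatorname{Prox}_{\gamma\Psi}$ acts on the $l$th block as $S_\gamma^{\langle l\rangle}$. Also,

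$$\mathfrak L^*\mathfrak L=L\mathbf I_N,\qquad\mathfrak L^*B^*B\mathfrak L=\sum_l\mathbf G^{\langle l\rangle},\qquad\|B\|_{\rm op}=\max_l\|\mathbf B^{\langle l\rangle}\|_{\rm op}.$$

Thus (11) is (3), (10) is (7), and Algorithm 1 is the iteration of (6). By Proposition 1(c), it suffices to show that $J$ has a minimizer over $\mathcal C$.

Testing the minimum $E(\mathfrak L\mathbf x)$ at $v=\mathfrak L\mathbf x$ and at $v=0$, and using (3) in the second case, gives

$$J(\mathbf x)\ge\tfrac12\|\mathbf y-\mathbf A\mathbf x\|^2,\qquad J(\mathbf x)\ge\mu\Theta_{\rm SOAV}(\mathbf x)-\mu\Psi(0)-\tfrac12\|\mathbf A\mathbf x\|^2.$$

On a sublevel set of $J$, the first inequality bounds $\mathbf A\mathbf x$. The second then bounds $\Theta_{\rm SOAV}(\mathbf x)$, and hence $\mathbf x$. Since $J$ is continuous by (4) and Lemma 1, it attains its minimum on the nonempty closed set $\mathcal C$. ∎
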